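# Robust recovery for stochastic block models with any number of communities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sparse stochastic block model with average degree $d$, bias $\lambda$ and $k=n^{\chi+o(1)}$ communities, for any $\chi\in[0,1)$. We give a polynomial-time algorithm that achieves weak recovery whenever
$$d\,\lambda^{\min\{2,\,1/\chi\}}>1,$$
even after an adversary edits a constant fraction of the edges. When the inequality is reversed, we prove that polynomials of degree $n^{\Omega(1)}$ fail even without an adversary.

For $\chi>1/2$ this threshold lies strictly below the Kesten–Stigum bound. Our results show that it is the exact threshold in that regime, in the low-degree sense, which answers a question of Chin, Mossel, Sohn and Wein. They also show that robustness does not move it. Ding, d'Orsi, Nasser and Steurer proved the latter for two communities using walks of constant length. Below the Kesten–Stigum bound we have to search to logarithmic depth, and robustness comes instead from a Moore-type bound that survives adversarial deletions.

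## 1 Introduction

The stochastic block model is the standard test case for community detection. We consider its sparse symmetric form. Fix $d>0$ and $\lambda\in(0,1)$, and let $k=k(n)\ge2$ satisfy $\log k/\log n\to\chi\in[0,1)$. A pair $(x,G)\sim\mathsf{SBM}_n(k,d,\lambda)$ is generated in two steps:

- The labels $x_1,\dots,x_n\in[k]$ are independent and uniform. We put $\phi_{uv}=k\cdot\mathbf 1[x_u=x_v]-1$.
- Given $x$, each pair $uv$ is an edge independently with probability $p_{uv}=\frac dn(1+\lambda\phi_{uv})$.

**Weak recovery.** The accuracy of an estimate $\hat x\in[k]^n$ is
$$\operatorname{acc}(\hat x,x)=\max_{\pi\in S_k}\tfrac1n\,|\{u:\hat x_u=\pi(x_u)\}|.$$
It is always at least $1/k$. Weak recovery asks for accuracy $1/k+\Omega(1)$. For growing $k$, a constant fraction of all vertices must therefore be labelled correctly.

For constant $k$, efficient weak recovery is possible above the Kesten–Stigum (KS) bound $d\lambda^2=1$ [Mas14, MNS18, BLM15, AS18], as predicted in [DKMZ11]. Low-degree polynomials fail below it [HS17, SW25].

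Chin, Mossel, Sohn and Wein [CMSW25] extended this picture to $k\ll\sqrt n$ and discovered that it changes for $k\gg\sqrt n$. There, counting long non-backtracking walks succeeds in part of the region below the KS bound. They identified $d\lambda^{1/\chi}$ as the relevant quantity and asked whether it determines the threshold. Carpentier, Giraud and Verzelen [CGV25a, CGV25b] proved lower bounds at all densities and gave algorithms for denser graphs. Their bounds are tight up to factors polylogarithmic in $n$, so they do not locate the threshold at constant degree.

**Robustness.** Counts of long walks are easy to manipulate with a few edits. Building on the robust test of Banks, Mohanty and Raghavendra [BMR21], Ding, d'Orsi, Nasser and Steurer [DdNS21] showed that for $k=2$ the KS bound can nevertheless be reached under $\Omega(n)$ adversarial edits. Later work handles any constant $k$ [MRW24], node corruptions [DdHS23] and optimal accuracy [HHMRS26].

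These results suggest that robustness is free in the block model. However, they all concern the KS bound and constant $k$. Their analyses use the fact that above this bound, neighborhoods of constant radius already amplify the signal, and a small fraction of edits leaves most such neighborhoods intact. Below the KS bound there is no such amplification. This makes the regime $k\gg\sqrt n$ the natural place for robustness to have a price. We show that it has none.

### 1.1 Results

Let $N_\rho(G)$ be the set of graphs obtained from $G$ by at most $\rho n$ edge insertions and deletions. Put $s_\chi=\min\{2,1/\chi\}$, with $s_0=2$.

**Theorem 1.1 (Robust recovery).** *Suppose $d\lambda^{s_\chi}>1$. There are $\rho,c>0$, depending only on $d,\lambda,\chi$, and a randomized polynomial-time algorithm $\hat x$ with the following guarantee. With probability $1-o(1)$ over $(x,G)\sim\mathsf{SBM}_n(k,d,\lambda)$, every $G^\circ\in N_\rho(G)$ satisfies*
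$$\mathbb E\,\operatorname{acc}(\hat x(G^\circ),x)\ge \tfrac1k+c,$$
*where the expectation is over the coins of the algorithm. If $\chi\ge1/2$, the adversary may in addition delete any number of edges between different communities.*

**Theorem 1.2 (Matching low-degree bound).** *Suppose $d\lambda^{s_\chi}<1$. There are $\delta,C>0$ such that, for large $n$, every polynomial $f$ of degree at most $n^\delta$ in the adjacency matrix of $G$ satisfies*
$$\operatorname{Cov}(f,\phi_{12})^2\le C\,\frac kn\,\operatorname{Var}(f)\operatorname{Var}(\phi_{12}).$$

The indicator of the single edge $12$ already has squared correlation of order $k/n$ with $\phi_{12}$. So below the threshold, low-degree polynomials gain only a constant factor over a trivial estimator. Above it, our algorithm finds a matrix with constant correlation with $(\phi_{uv})$.

For example, take $k=n^{3/4}$ and $d=100$. The KS bound is $\lambda=0.1$, whereas the threshold is $\lambda\approx0.032$. For $\chi>1/2$ we know of no earlier robust algorithm below the KS bound, and no earlier proof of either theorem with the exact constant. The last sentence of Theorem 1.1 contrasts with $k=2$, where deleting edges between communities can raise the threshold [MPW16].

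Theorem 1.1 for constant $k$ is due to [DdNS21, MRW24]; we give a short new proof that is uniform in $k$. For $\chi<1/2$, low-degree hardness is due to [SW25, CMSW25]. As in those works, the lower bound concerns polynomials and is only evidence about general algorithms. We do not optimize $\rho$ or $c$.

### 1.2 Organization

Section 2 explains the ideas and Section 3 collects preliminaries. Sections 4 and 5 give the algorithms for $d\lambda^2>1$ and for $d\lambda^{1/\chi}>1$. Section 6 proves Theorem 1.2. Routine proofs are in Appendix A.

## 2 Techniques

Write $m=n/k$ for the typical community size and $a=d\lambda$. For large $k$, each community resembles a random graph with $m$ vertices and average degree $a$.

**Constant-length walks above the KS bound.** The analyses in [BMR21, DdNS21] bound high Schatten norms of a constant-length walk matrix by the trace method. The analysis in [MRW24] uses the non-backtracking spectrum [BLM15]. We need only a Frobenius norm.

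Let $M$ be the distance-$\ell$ matrix of the graph (cf. [SM19]), divided by $a^\ell$. Applied to the true labels, $M$ returns a noisy but informative copy of them. At the same time $\|M\|_F^2\approx n(d\lambda^2)^{-\ell}$, so the image of a ball under $M$ has small effective dimension. A small fraction of held-out edges can then be used to search this image without overfitting. Holding out edges is a familiar device [AS15, HS17]. Here it replaces the spectral analysis altogether, and no estimate depends on $k$.

**Long cycles below the KS bound.** Distances within the giant component of a community are about $\log_a m$. Distances in the whole graph are about $\log_d n$. The condition $d\lambda^{1/\chi}>1$ says that the first is smaller, which is the log-density criterion of [BCCFV10]. Without an adversary, edges on cycles of intermediate length are therefore almost all inside communities. But one inserted edge closes a whole path into such a cycle, and a few hubs shorten most distances.

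**Achieving robustness.** We look for small vertex sets $S$ that span at least $(1+\tau)|S|$ edges. Creating such a set costs the adversary a number of edits proportional to its size. We first prune vertices whose constant-radius neighborhoods grow too fast, so that balls of radius about $\log_a m$ have size $n^{1-\Omega(1)}$. Then we extract dense sets from these balls.

The main step is to show that dense sets still exist within this radius after any $\xi n$ vertices are deleted. We cannot argue that most paths survive, since a random deletion already hits almost every path of logarithmic length. Instead we prove a deterministic statement in the spirit of the Moore bound for irregular graphs [AHL02]. Average growth at rate $a$ on one constant scale forces growth at nearly that rate until a dense set appears.

**The lower bound.** We use the dual certificates of Sohn and Wein [SW25], as do [CMSW25]. Each subgraph contributes a term that is divided by its probability of appearing in $G$. For $k\gg\sqrt n$ one must use the fact that subgraphs with many cycles appear mostly inside communities (cf. [CGV25a]). We interpolate geometrically between two lower bounds on this probability. With interpolation parameter $s\in[1,2]$, each edge then costs $d\lambda^s$ and each independent cycle costs $k^s/n$. All combinatorial losses are charged to cycles, which is why the constant is exact.

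## 3 Preliminaries

"With high probability" means with probability $1-o(1)$. We write $B_r(u)$ for the ball of radius $r$ and $e_H(S)$ for the number of edges of $H$ inside $S$. The cycle rank $\operatorname{cyc}(H)$ is the number of edges minus the number of vertices plus the number of components. The graph $G_{\rm in}$ consists of the edges of $G$ inside communities. Let $\Phi=(\phi_{uv})$, including the diagonal. All our semidefinite programs can be solved to sufficient precision in polynomial time, and we ignore numerical error.

The *broadcast tree* with mean $d$ has a uniformly labelled root. Each vertex has $\mathrm{Poisson}(d)$ children. Each child copies its parent's label with probability $\lambda$ and otherwise draws a uniform label.

**Fact 3.1.** *With high probability all communities have size $(1+o(1))m$, and $\sum_u\deg_G(u)^2=O(n)$. For fixed $r$, the labelled $r$-balls of two given vertices are within total variation distance $o(1)$ of two independent broadcast trees cut at depth $r$. Hence the average over $u$ of any uniformly bounded function of $B_r(u)$ is, with high probability, within $o(1)$ of its mean on the tree.*

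In particular, we may assume that $\sum_vp_{uv}\le2d$ for all $u$. Note also that $p_{uv}\le d/m=o(1)$.

Let $\operatorname{tr}_\Delta(G)$ be $G$ with all edges at vertices of degree above $\Delta$ removed.

**Fact 3.2.** *If $G'\in N_\rho(G)$, then all but $O_{\Delta,r}(\rho n)$ vertices have the same $r$-ball in $\operatorname{tr}_\Delta(G)$ and $\operatorname{tr}_\Delta(G')$.*

Both algorithms produce a matrix of the following kind.

**Definition 3.3.** A matrix $X\succeq0$ is *$(c,C)$-informative* if $X_{uu}\le1$ for all $u$, $\|X\|\le Cm$, and $\langle X,\Phi\rangle\ge cn^2$.

Such a matrix has $\|X\|_F^2\le Cn^2/k$, while $\|\Phi\|_F^2\le3kn^2$. So it has constant correlation with $\Phi$.

**Lemma 3.4 (Rounding).** *Suppose all communities have size at most $2m$. From a $(c,C)$-informative matrix one can sample in polynomial time a labelling with expected accuracy at least $1/k+c'$, where $c'>0$ depends only on $c,C$.*

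## 4 Robust recovery above the Kesten–Stigum bound

**Theorem 4.1.** *Suppose $d\lambda^2>1$. There are $\rho,c,C>0$, depending only on $d,\lambda$, such that with high probability over $(x,G)$ and its own coins, Algorithm 4.2 returns a $(c,C)$-informative matrix for every $G^\circ\in N_\rho(G)$.*

Choose $\beta\in(0,1)$ so that $d_1=(1-\beta)d$ satisfies $\mu:=d_1\lambda^2>1$. Put $\kappa=\beta d\lambda/10$, and choose $\zeta>0$ with $\max\{\zeta,2\beta d\zeta^2\}\le\kappa/8$. Further constants $K,J,\ell,\Delta,\rho$ will be chosen in this order.

For a vector $z$, let $\hat z$ be its projection onto the ball of radius $K$, and let $t(z)=(\|z\|^2-K^2)_+$.

> **Algorithm 4.2.** Input: $G^\circ$.
>
> 1. Hold out each pair of vertices independently with probability $\beta$. Let $G_2^\circ$ consist of the held-out edges and $G_1^\circ$ of the others.
> 2. Set $M^\circ_{uv}=(d_1\lambda)^{-\ell}$ if $u,v$ are at distance exactly $\ell$ in $\operatorname{tr}_\Delta(G_1^\circ)$, and $M^\circ_{uv}=0$ otherwise.
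> 3. Find vectors $y_v$ of norm at most $1$, with Gram matrix of norm at most $4m$, such that $z_u=\sum_vM^\circ_{uv}y_v$ satisfies
> $$\Big\|\sum_uz_u\Big\|\le\zeta n,\qquad\sum_u(1+\deg_{G_2^\circ}u)\,t(z_u)\le\zeta n,\qquad\sum_{uv\in G_2^\circ}\langle z_u,z_v\rangle\ge\kappa n.\tag{P.1}$$
> 4. Return $X_{uv}=\langle\hat z_u,\hat z_v\rangle/K^2$.

The constraints are convex in the Gram matrix of the $y_v$.

Let $G_1,G_2,M$ be the objects obtained from $G$ with the same coins. Then $(x,G_1)\sim\mathsf{SBM}_n(k,d_1,\lambda)$. Given $(x,G_1)$, the edge indicators $A_{uv}$ of $G_2$ are independent with means
$$q_{uv}=\mathbf 1[uv\notin G_1]\,\frac{\beta p_{uv}}{1-(1-\beta)p_{uv}}\le p_{uv}.$$
With high probability $\sum_{u<v}|q_{uv}-\beta p_{uv}|=o(n)$. So for all uniformly bounded vectors $w_u$,
$$\sum_{u<v}q_{uv}\langle w_u,w_v\rangle=\frac{\beta d}{2n}\Big(\Big\|\sum_uw_u\Big\|^2+\lambda\sum_{u,v}\phi_{uv}\langle w_u,w_v\rangle\Big)+o(n).\tag{4.1}$$

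We next bound the effect of the corruptions. By Fact 3.2, $M$ and $M^\circ$ differ in $O(\rho n)$ rows. By Fact 3.1 and Cauchy–Schwarz, $O(\sqrt\rho\,n)$ edges of $G_2$ touch these rows. Both matrices have row sums at most $\Delta^\ell$. This gives:

$(*)$ *For any $y_v$ of norm at most $1$, exchanging $(M,G_2)$ and $(M^\circ,G_2^\circ)$ changes each left side in (P.1) by $O(\sqrt\rho\,n)$. The same holds for the sums of $\langle\hat z_u,\hat z_v\rangle$ over held-out edges or weighted by $q_{uv}$. The implied constants depend only on $d,\ell,\Delta$.*

The theorem rests on two lemmas.

**Lemma 4.3 (Feasibility).** *There are $K\ge1$ and $\ell_0$ with the following property. If $\ell\ge\ell_0$, $\Delta$ is large enough and $\rho$ is small enough, then with high probability $\|M\|_F^2\le2\mu^{-\ell}n$ and step 3 is feasible for every $G^\circ\in N_\rho(G)$.*

**Lemma 4.4 (No overfitting).** *For every integer $J\ge1$, with high probability the following holds for all vectors $y_v$ of norm at most $1$, with $z=My$:*
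$$\sum_{u<v}(A_{uv}-q_{uv})\langle\hat z_u,\hat z_v\rangle\le C_d\Big(\frac{K^2n}{\sqrt J}+K\sqrt{Jn}\,\|M\|_F\Big)+o(n).$$
*Here $C_d$ depends only on $d$.*

*Proof of Theorem 4.1.* Take $K$ from Lemma 4.3. Choose $J$ and then $\ell$ so that the bound in Lemma 4.4 is at most $\kappa n/8$. Then choose $\Delta$ and $\rho$ as in Lemma 4.3.

Consider any solution of step 3. For all vectors $z,z'$,
$$\langle z,z'\rangle-\langle\hat z,\hat z'\rangle\le\|z\|\|z'\|-\|\hat z\|\|\hat z'\|\le t(z)+t(z').$$
So (P.1) gives $\sum_{uv\in G_2^\circ}\langle\hat z_u,\hat z_v\rangle\ge7\kappa n/8$.

We pass to $(M,G_2)$ by $(*)$, apply Lemma 4.4, and return to $M^\circ$ by $(*)$. After decreasing $\rho$ if necessary, (4.1) yields
$$\frac{\beta d}{2n}\Big(\Big\|\sum_u\hat z_u\Big\|^2+\lambda K^2\langle X,\Phi\rangle\Big)\ge\frac{5\kappa n}8.$$
Since $\|z-\hat z\|\le t(z)$, we have $\|\sum_u\hat z_u\|\le2\zeta n$. The first term thus contributes at most $\kappa n/8$, and $\langle X,\Phi\rangle\ge n^2/(10K^2)$.

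Clearly $X\succeq0$ and $X_{uu}\le1$. Each $\hat z_u/K$ is $z_u$ times a scalar in $[0,1]$, so $\|X\|\le4m\|M^\circ\|^2\le4\Delta^{2\ell}m$. ∎

### 4.1 Feasibility

*Proof of Lemma 4.3.* Encode the labels by the unit vectors $\sigma_v=(e_{x_v}-\mathbf 1/k)/\sqrt{1-1/k}\in\mathbb R^k$. Their Gram matrix is $\Phi/(k-1)$, which has norm at most $4m$. We show that $y=\sigma$ is feasible.

On the broadcast tree with mean $d_1$ and root $o$, consider the Kesten–Stigum martingale $z^{(i)}=(d_1\lambda)^{-i}\sum_{|v|=i}\sigma_v$. The variance formula for compound Poisson sums gives
$$\mathbb E\|z^{(i)}-z^{(i-1)}\|^2=\mu^{-i}.$$
Also $\mathbb E\langle z^{(i)},\sigma_o\rangle=1$ and $\|z^{(i)}\|\le N_i$, where $N_i$ is the size of level $i$. For $\ell\ge\ell_0$,
$$t(z^{(\ell)})\le2\|z^{(\ell)}-z^{(\ell_0)}\|^2+(2N_{\ell_0}^2-K^2)_+.$$
Put $\zeta'=\zeta/(8(1+2d))$. Choosing $\ell_0$ and then $K$, we get $\mathbb E\,t(z^{(\ell)})\le\zeta'$ for all $\ell\ge\ell_0$ and all $k$.

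Let $\tilde z$ be $z^{(\ell)}$ computed after truncating the tree at degree $\Delta$. It equals $z^{(\ell)}$ unless some vertex of depth at most $\ell$ has degree above $\Delta$, and $\|\tilde z\|\le N_\ell$. For large $\Delta$, uniformly in $k$, we therefore have
$$\mathbb E\,t(\tilde z)\le2\zeta',\qquad\mathbb E\langle\tilde z,\sigma_o\rangle\ge3/4.$$
Moreover $\mathbb E\tilde z=0$, by symmetry of the labels.

Now let $z=M\sigma$. By Fact 3.1, with high probability $\|M\|_F^2\le2\mu^{-\ell}n$ and
$$\sum_ut(z_u)\le3\zeta'n,\qquad\sum_u\langle z_u,\sigma_u\rangle\ge\frac n2,\qquad\Big\|\sum_uz_u\Big\|=o(n).$$
The last estimate follows from $\mathbb E\langle z_1,z_2\rangle=o(1)$.

Let $Z_i=\sum_{u:x_u=i}z_u$. The middle estimate gives $\sum_i\|Z_i\|\ge n/2$, and hence $k\sum_i\|Z_i\|^2\ge n^2/4$. By (4.1), the mean of $\sum_{uv\in G_2}\langle z_u,z_v\rangle$ given $(x,G_1)$ is at least $\beta d\lambda n/8-o(n)$. The conditional mean of $\sum_u(1+\deg_{G_2}u)t(z_u)$ is at most $3\zeta n/8$. Both sums have conditional variance $O(n)$.

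So with high probability all three constraints hold for $(M,G_2)$ with slack $\Omega(n)$. By $(*)$ they hold for $(M^\circ,G_2^\circ)$ when $\rho$ is small. ∎

### 4.2 No overfitting

We use Maurer's contraction inequality [Mau16]. If $\psi_i:\mathbb R^N\to\mathbb R$ are $\Lambda$-Lipschitz and $\mathcal T$ is a bounded set of tuples $(w_i)$ of vectors in $\mathbb R^N$, then
$$\mathbb E\sup_{\mathcal T}\sum_i\varepsilon_i\psi_i(w_i)\le\sqrt2\,\Lambda\;\mathbb E\sup_{\mathcal T}\sum_i\langle\boldsymbol\varepsilon_i,w_i\rangle.$$
Here $\varepsilon_i\in\{\pm1\}$ and $\boldsymbol\varepsilon_i\in\{\pm1\}^N$ are independent and uniform.

*Proof of Lemma 4.4.* Condition on $(x,G_1)$ and write $\Psi(z,z')=\langle\hat z,\hat z'\rangle$.

We first reduce to dimension $J$. Let $\Gamma$ have $J$ rows and independent $N(0,1/J)$ entries. For $z\neq0$, the vectors $\widehat{\Gamma z}$ and $\Gamma\hat z$ point in the same direction. Their norms differ by at most $K\,\big|\|\Gamma z\|/\|z\|-1\big|$, so $\mathbb E\|\widehat{\Gamma z}-\Gamma\hat z\|^2\le2K^2/J$. Also $\langle\Gamma\hat z,\Gamma\hat z'\rangle$ has mean $\Psi(z,z')$ and variance at most $2K^4/J$. Together these give
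$$\mathbb E\,|\Psi(\Gamma z,\Gamma z')-\Psi(z,z')|\le5K^2/\sqrt J.$$
With high probability $\sum_{u<v}(A_{uv}+q_{uv})\le3dn$. By Markov's inequality, for each $y$ there is then a $\Gamma$ with $\sum_v\|\Gamma y_v\|^2\le3n$ that changes the sum in the lemma by at most $45dK^2n/\sqrt J$.

It remains to bound
$$\Xi=\sup\Big\{\sum_{u<v}(A_{uv}-q_{uv})\Psi((My)_u,(My)_v):\ y\in\mathbb R^{n\times J},\ \|y\|_F^2\le3n\Big\}.$$
The function $\Psi$ is $2K$-Lipschitz on $\mathbb R^{2J}$. Symmetrization, followed by contraction conditionally on $G_2$, gives
$$\mathbb E\,\Xi\le4\sqrt2K\,\mathbb E\sup_y\langle W,My\rangle=4\sqrt2K\sqrt{3n}\;\mathbb E\|MW\|_F.$$
Here row $u$ of $W$ is a sum of $\deg_{G_2}u$ sign vectors, all independent. Hence $\mathbb E\|MW\|_F^2\le2dJ\|M\|_F^2$.

Finally, changing one $A_{uv}$ changes $\Xi$ by at most $K^2$. The Efron–Stein inequality gives $\operatorname{Var}\Xi\le K^4\sum q_{uv}=O(n)$, and the lemma follows. ∎

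## 5 Robust recovery below the Kesten–Stigum bound

Call $G^\circ$ *admissible* if $G^\circ\in N_\rho(G^-)$ for some graph $G^-$ with $G_{\rm in}\subseteq G^-\subseteq G$.

**Theorem 5.1.** *Suppose $\chi>0$ and $d\lambda^{1/\chi}>1$. There are $\rho,c>0$, depending only on $d,\lambda,\chi$, such that with high probability Algorithm 5.2 returns a $(c,2)$-informative matrix for every admissible $G^\circ$.*

Theorem 1.1 follows from Lemma 3.4, using Theorem 4.1 for $\chi<1/2$ and Theorem 5.1 for $\chi\ge1/2$. In the first case, with high probability over $(x,G)$, Algorithm 4.2 succeeds for all $G^\circ$ with probability at least $1/2$ over its coins. This suffices, because accuracy is never below $1/k$.

The hypothesis says that $a>d^{1-\chi}$, and it implies $d>a>1$. We can therefore fix $a_0\in(1,a)$, $d_0>d$ and $\gamma>0$ with
$$(1-\chi)\frac{\log d_0}{\log a_0}<1-\gamma.\tag{5.1}$$
Choose an integer $r$ with $a^r\ge1024(r+1)^{12}a_0^r$, and set
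$$K=2(r+1)^4,\qquad\tau=\frac1{32K^3a^{2r}},\qquad\xi=\frac1{12K^2a^r},\qquad L=\lceil\log_{a_0}(2m)\rceil+r.$$
Choose $R$ and $\Delta$ so that $(R+1)(d/d_0)^R$ and $\Pr[\mathrm{Poisson}(d)>\Delta]$ are both at most $\xi/8$. A large integer $g\ge1/\tau$, and then $\rho$, are chosen last.

> **Algorithm 5.2.** Input: $G^\circ$.
>
> 1. *Prune.* From $\operatorname{tr}_\Delta(G^\circ)$ delete every vertex that has $|B_R(u)|>d_0^R$ or lies on a cycle of length at most $g$. Call the result $H$.
> 2. *Peel.* Call a nonempty set $S$ *dense* if $e_H(S)\ge(1+\tau)|S|$. While some ball of radius $L$ in $H$ contains a dense set disjoint from all sets extracted so far, extract an inclusion-minimal such set. Let $F$ be the disjoint union of the graphs $H[S]$ over the extracted sets.
> 3. *Separate.* Return a minimizer of $\sum_{uv\in F}(2-2X_{uv})$ subject to
> $$X\succeq0,\qquad X_{uv}\ge0,\qquad X_{uu}=1,\qquad\sum_vX_{uv}\le2m.\tag{P.2}$$

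A dense subset of a given set can be found by maximum flow [Gol84]. It can be made minimal by repeatedly excluding one vertex and trying again. By step 1 and (5.1), every extracted set has at most $d_0^{L+R}\le n^{1-\gamma}$ vertices for large $n$.

The following three lemmas hold with high probability, simultaneously for all admissible inputs.

**Lemma 5.3 (Peeling collects many vertices).** *For every $g\ge1/\tau$ and all small enough $\rho$, we have $|V(F)|\ge\xi n/2$.*

**Lemma 5.4 (Peeling collects few wrong edges).** *At most $\eta n$ edges of $F$ lie outside $G_{\rm in}$, where $\eta=4(1+6/\gamma)(\rho+1/g)/\tau$.*

**Lemma 5.5 (Small parts of communities are sparse).** *There is $\theta=\theta(d,\tau)>0$ with the following property. Apart from communities containing $o(n)$ vertices in total, every subset $Q$ of a community with $|Q|\le\theta m$ has $e_G(Q)\le(1+\tau/2)|Q|$.*

*Proof of Theorem 5.1.* The matrix $\mathbf 1[x_u=x_v]$ satisfies (P.2) and has value at most $2\eta n$. Let $X$ be the minimizer, and write it as the Gram matrix of unit vectors $y_u$. Put $P=\sum_{u,v:\,x_u=x_v}X_{uv}$.

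Cut each community into cells using $j$ independent random hyperplanes through the origin, as in [GW95]. One hyperplane separates $u$ and $v$ with probability at most $\|y_u-y_v\|/2$. Since $F$ has maximum degree at most $\Delta$, Cauchy–Schwarz bounds the expected number of separated edges of $F$ by $j\sqrt{\Delta\eta}\,n$.

A pair with $X_{uv}\le1/2$ stays together with probability at most $(2/3)^j$. So the expected number of ordered pairs sharing a cell is at most $2P+2(2/3)^jnm$. Dividing this by $\theta m$ bounds the expected number of vertices in cells larger than $\theta m$.

We now count the edges of $F$. We apply Lemma 5.5 to the part of each small cell that lies in $V(F)$, and use the degree bound in the large cells:
$$(1+\tau)|V(F)|\le|E(F)|\le\Big(1+\frac\tau2\Big)|V(F)|+\big(\eta+j\sqrt{\Delta\eta}\big)n+\frac{2\Delta}{\theta}\Big(\frac Pm+(2/3)^jn\Big)+o(n).$$
Choose $j$ with $2\Delta(2/3)^j/\theta\le\tau\xi/16$. Then choose $g$ and $\rho$ so that $\eta+j\sqrt{\Delta\eta}\le\tau\xi/16$ and Lemma 5.3 applies. Since $\frac\tau2|V(F)|\ge\tau\xi n/4$, we obtain $P\ge c_1nm$ with $c_1=\theta\tau\xi/(20\Delta)$.

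The row sums give $\|X\|\le2m$ and $\langle X,\Phi\rangle\ge kP-2nm\ge(c_1-2/k)n^2$. As $k\to\infty$, the theorem follows. ∎

### 5.1 A Moore bound that survives deletions

**Lemma 5.6.** *Let $J$ be a graph on $N\ge1$ vertices. Suppose that $|B_i(u)|\le Ka^i$ for all $u$ and all $i\le r$, and that $\sum_u|B_r(u)|\ge Na^r/4$. Then some ball of radius $\log_{a_0}N+r$ contains a set $S$ such that $J[S]$ is connected and $\operatorname{cyc}(J[S])>2\tau|S|$.*

*Proof.* All distances are measured in $J$. Repeatedly discard a vertex that has fewer than $a^r/8$ remaining vertices within distance $r$. Each step destroys fewer than $a^r/4$ ordered pairs at distance at most $r$. So a nonempty set $U$ remains, and $|B_r(u)\cap U|\ge a^r/8$ for all $u\in U$.

Fix $u_0\in U$ and define
$$T_0=\{u_0\},\qquad S_i=\bigcup_{u\in T_i}B_r(u),\qquad T_{i+1}=S_i\cap U.$$
The graph $J[S_i]$ is connected and lies within distance $(i+1)r$ of $u_0$. Also $|S_i|\le Ka^r|T_i|$. We claim that
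$$\operatorname{cyc}(J[S_i])\le2\tau|S_i|\quad\Longrightarrow\quad|T_{i+1}|\ge a_0^r|T_i|.\tag{5.2}$$
Since $|T_i|\le N$, the hypothesis of (5.2) must then fail for some $i$ with $ir\le\log_{a_0}N$. This proves the lemma.

To prove (5.2), fix a rooted spanning tree of $J[S_i]$. At least $a^r|T_i|/8$ pairs $(u,w)\in T_i\times T_{i+1}$ are at distance at most $r$. Choose a shortest path for each pair. It lies in $S_i$.

If the path uses a non-tree edge with endpoint $v$, then $u,w\in B_r(v)$. So at most $2\tau|S_i|(Ka^r)^2\le a^r|T_i|/16$ pairs are of this kind.

Every other pair has a common ancestor $v$ that is $p$ levels above $u$ and $q$ levels above $w$, with $p+q\le r$. Fix $p$ and $q$. Let $\alpha_v$ count the vertices of $T_i$ that are $p$ levels below $v$, and let $\alpha'_v$ count those of $T_{i+1}$ that are $q$ levels below $v$. Then $\sum_v\alpha_v\le|T_i|$ and $\alpha_v\le Ka^p$, and likewise for $\alpha'$. By Cauchy–Schwarz,
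$$\sum_v\alpha_v\alpha'_v\le\sqrt{Ka^p|T_i|}\sqrt{Ka^q|T_{i+1}|}\le Ka^{r/2}\sqrt{|T_i||T_{i+1}|}.$$
Summing over $p$ and $q$ gives
$$\frac{a^r|T_i|}{16}\le(r+1)^2Ka^{r/2}\sqrt{|T_i||T_{i+1}|}.$$
Hence $|T_{i+1}|\ge a^r|T_i|/(1024(r+1)^{12})\ge a_0^r|T_i|$. ∎

The hypotheses of Lemma 5.6 involve only the constant radius $r$, so they are stable under deletions.

**Lemma 5.7.** *With high probability the following holds for every vertex set $D$ with $|D|\le\xi n$. Some ball of radius $L$ in $G_{\rm in}-D$ contains a set $S$ such that $G_{\rm in}[S]$ is connected and has cycle rank above $2\tau|S|$.*

*Proof.* Call $u$ *regular* if $|B_i(u)|\le Ka^i$ in $G_{\rm in}$ for all $i\le r$. Let $G_*$ be the subgraph of $G_{\rm in}$ induced by the regular vertices. Since $k\to\infty$, Fact 3.1 shows that balls in $G_{\rm in}$ converge to those of a $\mathrm{Poisson}(a)$ Galton–Watson tree.

This tree has on average $a^r$ paths of length $r$ from the root. Seen from such a path under the size-biased law, it consists of the path with an independent $\mathrm{Poisson}(a)$ tree attached at each vertex. The $i$-ball around a path vertex thus has mean size at most $(r+1)^2a^i$. By Markov's inequality and a union bound, all path vertices are regular with probability at least $1-(r+1)^4/K=1/2$.

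Consequently, with high probability $G_*$ has at least $a^rn/3$ ordered pairs at distance at most $r$. Deleting a vertex destroys at most $(Ka^r)^2$ of them. So $G_*-D$ still has at least $a^rn/4$ such pairs.

Each of these pairs lies in a single community. Hence the part of $G_*-D$ in some community satisfies the hypotheses of Lemma 5.6, with $N\le2m$. ∎

*Proof of Lemma 5.3.* Let $D_0$ consist of the vertices deleted in step 1, the vertices of degree above $\Delta$ in $G^\circ$, and the endpoints of the edits from $G^-$ to $G^\circ$. Then $G_{\rm in}-D_0\subseteq H$.

Apply Fact 3.2 to $G^-$ and $G^\circ$ with radius $\max\{R,g\}$, and note that $\operatorname{tr}_\Delta(G^-)\subseteq G$. With $O_{\Delta,R,g}(\rho n)$ exceptions, each vertex of $D_0$ has one of three properties in $G$: it has $|B_R(u)|>d_0^R$, it has degree above $\Delta$, or it lies on a cycle of length at most $g$. By Fact 3.1 and the choice of $R$ and $\Delta$, at most $(\xi/4+o(1))n$ vertices have one of these properties. So $|D_0|\le\xi n/2$ for small $\rho$.

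Suppose that peeling stops with $|V(F)|<\xi n/2$. Lemma 5.7 with $D=D_0\cup V(F)$ gives a set $S$ that is disjoint from $V(F)$ and lies in a ball of radius $L$ in $H$. It contains a cycle of $H$, so $|S|>g\ge1/\tau$. Then $e_H(S)\ge|S|-1+2\tau|S|\ge(1+\tau)|S|$, so peeling would not have stopped. ∎

### 5.2 Sparsity of small sets

**Lemma 5.8.** *With high probability, every connected subgraph $J\subseteq G$ with $s\le n^{1-\gamma}$ vertices satisfies*
$$\operatorname{cyc}(J)-\operatorname{cyc}(J\cap G_{\rm in})\le s/g+6/\gamma.$$

*Proof.* Extend a spanning forest of $J\cap G_{\rm in}$ to a spanning tree of $J$. The left side counts the non-tree edges that join different communities.

A given tree on $s$ vertices appears in $G$ with probability $(d/n)^{s-1}$. Given the labels, each edge between communities appears with probability at most $d/n$. Put $t=\lceil s/g+6/\gamma\rceil$. For large $n$, the expected number of trees on $s$ vertices with $t$ such extra edges is at most
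$$\binom ns s^{s-2}\Big(\frac dn\Big)^{s-1}\Big(\frac{es^2d}{2tn}\Big)^t\le n(ed)^s(edg\,n^{-\gamma})^t\le n(ed)^sn^{-\gamma t/2}\le n^{-2}.$$
Sum over $s$. ∎

*Proof of Lemma 5.4.* Let $S$ be an extracted set. By minimality, $H[S]$ is connected and no proper subset of $S$ is dense. It contains a cycle, so $|S|>g$.

Let $b$ be the number of edges of $H[S]$ outside $G$, and let $I=H[S]\cap G_{\rm in}$, as a graph on $S$. The graph $H[S]\cap G$ has at most $b+1$ components. Applying Lemma 5.8 to each gives
$$\operatorname{cyc}(H[S])-\operatorname{cyc}(I)\le b+\frac{|S|}g+\frac6\gamma(b+1)\le w:=\Big(1+\frac6\gamma\Big)\Big(b+\frac{|S|}g\Big).$$
If $I$ has $p$ components, then $H[S]$ therefore has at most $w+p-1$ edges outside $I$.

Suppose $p\ge2$. No component $Q$ of $I$ is dense, so each has cycle rank at most $\tau|Q|+1$. Components with at most $g$ vertices are trees. Let $N$ be their total size. There are at most $|S|/g$ other components, so
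$$\tau|S|\le\operatorname{cyc}(H[S])\le w+\tau(|S|-N)+|S|/g.$$
This gives $N\le2w/\tau$ and $p\le N+|S|/g\le3w/\tau$.

In all cases at most $4w/\tau$ edges of $H[S]$ lie outside $G_{\rm in}$. Sum over the extracted sets, which are disjoint. ∎

*Proof of Lemma 5.5.* Consider a community of size at most $2m$. Its edge probability is at most $d/m$. For small $\theta$, the probability that some $s\le\theta m$ of its vertices span more than $(1+\tau/2)s$ edges is at most
$$\sum_{1\le s\le\theta m}\Big[\frac{2em}s\Big(\frac{eds}{2m}\Big)^{1+\tau/2}\Big]^s=\sum_{1\le s\le\theta m}\big[O_d(1)\,(s/m)^{\tau/2}\big]^s=o(1).$$
Markov's inequality finishes the proof. ∎

## 6 Low-degree lower bound

We prove Theorem 1.2. Choose $s\in(1,s_\chi)$ with $d\lambda^s<1$, and put $\delta=(1-s\chi)/21$ and $D=n^\delta$.

We construct a function $h(x,G)$ with $\mathbb Eh^2=O(k^2/n)$ such that $\mathbb E[hf]=\mathbb E[\phi_{12}f]$ for all polynomials $f$ of degree at most $D$. Cauchy–Schwarz applied to $f-\mathbb Ef$ then proves the theorem, since $\operatorname{Var}\phi_{12}=k-1$.

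### 6.1 The dual certificate

In this section $A$ is the adjacency matrix of $G$, and $S,H$ denote edge sets on $[n]$. Let $w_e=1+\lambda\phi_e$. For any edge set $E$ we have $\mathbb E\prod_{uv\in E}k\mathbf 1[x_u=x_v]=k^{\operatorname{cyc}(E)}$. Therefore
$$Z_S:=\mathbb E\prod_{e\in S}w_e=\sum_{E\subseteq S}\lambda^{|E|}(1-\lambda)^{|S\setminus E|}k^{\operatorname{cyc}(E)}.\tag{6.1}$$
In particular $Z_S\ge1$ and $Z_S\ge\lambda^{|S|}k^{\operatorname{cyc}(S)}$. Interpolating between these,
$$Z_S\ge\big(\lambda^{|S|}k^{\operatorname{cyc}(S)}\big)^{2-s}.\tag{6.2}$$

Define
$$h_S=\frac1{Z_S}\prod_{e\in S}\frac{\lambda(A_e-p_e)}{1-p_e},\qquad Y_H=\prod_{e\in H}\Big(A_e-\frac dn\Big).$$
The $Y_H$ with $|H|\le D$ span the polynomials of degree at most $D$. Conditioning on $x$ shows that the $h_S$ are orthogonal. Since $D\max_ep_e=o(1)$, it also gives, for $|S|\le D$,
$$\mathbb Eh_S^2\le2(\lambda^2d/n)^{|S|}/Z_S.\tag{6.3}$$
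The same conditioning shows that $\mathbb E[h_SY_H]=0$ unless $S\subseteq H$, and that for $S\subseteq H$,
$$\mathbb E[h_SY_H]=(a/n)^{|H|}T(S,H),\qquad\mathbb E[\phi_{12}Y_H]=(a/n)^{|H|}t(H),$$
where
$$T(S,H)=\frac1{Z_S}\mathbb E\Big[\prod_{e\in S}w_e\prod_{e\in H\setminus S}\phi_e\Big],\qquad t(H)=\mathbb E\Big[\phi_{12}\prod_{e\in H}\phi_e\Big].$$
As $T(H,H)=1$, we may define recursively
$$\omega_H=t(H)-\sum_{S\subsetneq H}\omega_ST(S,H).\tag{6.4}$$
Then $h=\sum_{|H|\le D}\omega_Hh_H$ has the required inner products. It remains to bound its norm.

### 6.2 Bounding the coefficients

Call $H$ *good* if it is connected, contains the vertices $1$ and $2$, and has no other vertex of degree one.

**Lemma 6.1.** *If $H$ is not good, then $\omega_H=0$.*

*Proof.* We use induction on $|H|$, so only good $S$ contribute to (6.4). There are three cases.

Suppose no component of $H$ contains both $1$ and $2$. Then $H$ has no good subgraph. Averaging over permutations of the labels in the component of $1$ shows that $t(H)=0$.

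Suppose $H$ has a leaf $v\notin\{1,2\}$. No good subgraph contains $v$. Averaging over $x_v$ makes every term of (6.4) vanish.

Otherwise $H$ is the vertex-disjoint union of a good $H_1$ and a nonempty $H_2$. Every good subgraph lies in $H_1$, so
$$\omega_H=\Big(t(H_1)-\sum_{S\subseteq H_1}\omega_ST(S,H_1)\Big)\,\mathbb E\prod_{e\in H_2}\phi_e=0.\qquad∎$$

Let $H$ be good, with $c=\operatorname{cyc}(H)$. Its *branch vertices* are $1$, $2$ and the vertices of degree at least three. Since $\sum_v(\deg v-2)=2c-2$, there are at most $2c+2$ of them. They divide $H$ into at most $3c+1$ *threads*: paths, possibly closed, with branch vertices at the ends and none in the interior. Every good subgraph of $H$ is a union of threads of $H$.

**Lemma 6.2.** *If $H$ is good and has cycle rank $c$, then $|\omega_H|\le(12c+4)^{3c+1}k^{c+1}$.*

*Proof.* Let $S\subseteq H'\subseteq H$ be good, and suppose $H'\setminus S$ consists of $i$ threads of $H$.

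We have $\mathbb E_{x_w}[\phi_{uw}\phi_{wv}]=\phi_{uv}$. So averaging over the interior of a thread with ends $u,v$ turns its product into the single factor $\phi_{uv}$. We bound this factor by $|\phi_{uv}|\le1+k\mathbf 1[x_u=x_v]$. The second summand is the average over the interior of the product of $k\mathbf 1[x_{u'}=x_{v'}]$ over the edges $u'v'$ of the thread. Expanding,
$$|T(S,H')|\le\frac1{Z_S}\sum_{E\subseteq S}\lambda^{|E|}(1-\lambda)^{|S\setminus E|}\sum_{E'}k^{\operatorname{cyc}(E\cup E')},$$
where $E'$ ranges over the $2^i$ unions of threads in $H'\setminus S$.

Cycle rank is monotone and supermodular, so
$$\operatorname{cyc}(E\cup E')-\operatorname{cyc}(E)\le\operatorname{cyc}(S\cup E')-\operatorname{cyc}(S)\le\operatorname{cyc}(H')-\operatorname{cyc}(S).$$
With (6.1) this gives $|T(S,H')|\le2^ik^{\operatorname{cyc}(H')-\operatorname{cyc}(S)}$. In the same way, using $|\phi_{12}|\le k$, we get $|t(H')|\le2^jk^{\operatorname{cyc}(H')+1}$ if $H'$ consists of $j$ threads.

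Put $N=3c+1$. We show by induction on $j$ that $|\omega_{H'}|\le(4N)^jk^{\operatorname{cyc}(H')+1}$. There are at most $N^i$ ways to remove $i$ threads, so (6.4) gives
$$\frac{|\omega_{H'}|}{k^{\operatorname{cyc}(H')+1}}\le2^j+\sum_{i=1}^j(2N)^i(4N)^{j-i}\le(4N)^j.$$
Take $H'=H$. ∎

*Proof of Theorem 1.2.* A good graph with $\ell$ edges and cycle rank $c$ is determined by its number of branch vertices, the ends and lengths of its threads, and the names of its $\ell-c-1$ vertices other than $1,2$. So there are at most $(2c+2)^{6c+3}\ell^{3c}n^{\ell-c-1}$ such graphs. By (6.2), (6.3) and the two lemmas,
$$\mathbb Eh^2\le\frac{2k^2}n\sum_{\ell\le D}(d\lambda^s)^\ell\sum_{c\le\ell}(12c+4)^{12c+5}\ell^{3c}\Big(\frac{k^s}n\Big)^c.$$
The term $c=0$ of the inner sum is $4^5$. For $c\ge1$ the term is at most $\big((16D)^{20}k^s/n\big)^c$, and $(16D)^{20}k^s/n=o(1)$ by the choice of $\delta$. Since $d\lambda^s<1$, we conclude that $\mathbb Eh^2=O(k^2/n)$. ∎

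## A Deferred proofs

*Proof of Fact 3.1.* Since $m=n^{\Omega(1)}$, the statement about sizes follows from the Chernoff bound. Given such labels, $\sum_u\deg(u)^2$ has mean and variance $O(n)$.

Explore the two balls one vertex at a time. Every edge probability is $o(1)$. While boundedly many vertices have been exposed, the labels of the new neighbors of a vertex with label $i$ are therefore within total variation distance $o(1)$ of a Poisson process on $[k]$. Its intensity at $i'$ is $d(1-\lambda)/k+d\lambda\mathbf 1[i'=i]$. An edge back to an exposed vertex has probability $o(1)$. The size of the tree to depth $r$ is tight, so the coupling succeeds with high probability. The last claim follows from Chebyshev's inequality. ∎

*Proof of Fact 3.2.* At most $2\rho n$ vertices have degree above $\Delta$ in exactly one of the two graphs. Each of them meets at most $\Delta$ edges common to both graphs. So the truncations differ in at most $(2\Delta+1)\rho n$ edges. Each such edge affects $O_{\Delta,r}(1)$ balls. ∎

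*Proof of Lemma 3.4.* We may assume $c\le1\le C$. Put $Q=16C/c^2$ and $k_0=64Q/c$.

*Case $k\ge k_0$.* Call $u,v$ *close* if $X_{uv}\ge c/4$. Since $\sum_uX_{uv}^2\le\|X\|X_{vv}\le Cm$, each vertex is close to at most $Qm$ vertices.

Let $h_v$ count the vertices close to $v$ in its own community. As $\mathbf 1^{\mathsf T}X\mathbf 1\ge0$, we have $\sum_{x_u=x_v}X_{uv}\ge cnm$. This sum has at most $2nm$ terms, each at most $1$. Hence $\sum_vh_v\ge cnm/2$.

Sample $j=\lfloor k/(4Q)\rfloor$ independent uniform pivots. Give $v$ the index of the first pivot close to it, or an arbitrary label if there is none. Match each community that contains a pivot to the index of its first pivot.

A vertex $v$ is correct if some pivot is close to $v$ and in its community, while no earlier pivot has either property. This has probability at least
$$\frac{jh_v}n\Big(1-\frac{j(Q+2)}k\Big)\ge\frac{jh_v}{2n}.$$
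The expected accuracy is therefore at least $cj/(4k)\ge c/(32Q)\ge1/k+c/(64Q)$.

*Case $k<k_0$.* Pick one uniform vertex $u$, and let $b_i=\sum_{v:x_v=i}X_{uv}$. The quantity $kb_{x_u}-\sum_ib_i=\sum_v\phi_{uv}X_{uv}$ has mean at least $cn$ and is at most $3n$. So with probability at least $c/6$ it is at least $cn/2$. In that event $b_{x_u}-b_i\ge cn/(2k)$ for some $i$.

Give each $v$ the label $1$ with probability $(1+X_{uv})/k$, the label $2$ with probability $(1-X_{uv})/k$, and each other label with probability $1/k$. Matching community $x_u$ to label $1$ and community $i$ to label $2$ gives expected accuracy at least $1/k+c/(2k^2)$.

Accuracy is never below $1/k$, so the overall expectation is at least $1/k+c^2/(12k_0^2)$. ∎
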